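# The Limits of Bandwidth Selection in Regression Discontinuity Designs with Spillovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what regression discontinuity designs (RDD) estimate under spillovers when the bandwidth is chosen from the data. We use a smooth version of the linear-in-means model of Auerbach, Cai and Rafi (2024), with a spillover radius of order $n^{-a}$ and with direct and total effects that differ. For a bandwidth of order $n^{-1/5}$, the estimand switches from the direct to the total effect at $a=1/5$. We show that the plug-in rules of Imbens and Kalyanaraman and of Calonico, Cattaneo and Titiunik, given non-degenerate initial bandwidths, move the switch to $13/49$ and $55/183$. Under curvature conditions, the latter's robust interval is valid for the direct effect if $a<17/81$, is valid for the total effect if $a>3/5$, and has limiting coverage zero for both in between. We then find the largest switching point that a $k$-step plug-in rule can attain. It increases to $3/5$. With Gaussian errors, $3/5$ is a barrier for every procedure that reads outcomes through local polynomial fits and, absent spillovers, uses no bandwidth of smaller order than $n^{-1/5}$. Under a curvature condition, an iterated rule reaches this barrier without knowing the radius or the neighborhood weights. All results are pointwise in the model and exclude listed boundary values of $a$.

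## 1 Introduction

When units near the cutoff of an RDD affect one another, the meaning of the estimate depends on the bandwidth. Auerbach, Cai and Rafi (2024; ACR hereafter) make this precise in a linear-in-means model where spillovers reach a distance $r_n$ along the running variable. Local linear regression with bandwidth $h_n$ converges to the direct effect if $h_n\ll r_n$ and to the total effect if $h_n\gg r_n$. In general it converges to neither if the two are proportional. For that case ACR propose a local spillover regression, which models the neighborhoods explicitly. Their inference theory takes $r_n\propto h_n\propto n^{-1/5}$.

In these results the bandwidth is a deterministic sequence, whereas in applications it is estimated. ACR's simulations suggest that this matters. The selector of Calonico, Cattaneo and Titiunik (2014; CCT) is much less sensitive to spillovers than a naive bandwidth, and it can even improve as spillovers get stronger. ACR point out that no theory accounts for this robustness.

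This paper provides such a theory and determines how far the robustness can be pushed. Spillovers bend the regression function in a layer of width about $r_n$ around the cutoff. A plug-in rule reads the bend as curvature and narrows its window. In the narrower window the bend looks sharper, so the next step narrows it further. What the rule estimates depends on whether it gets inside the layer before it runs out of steps.

Let $r_n\propto n^{-a}$, and suppose that the direct and total effects differ. Our first contribution is to locate the switch between them exactly. Apart from a few boundary values of $a$, it is at $13/49$ for the rule of Imbens and Kalyanaraman (2012; IK) and at $55/183$ for CCT. If two curvature constants are also nonzero, the CCT estimate and robust bias-corrected interval behave as follows.

| Radius exponent | Limit of the estimate | Limiting coverage |
|---|---|---|
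| $0<a<17/81$ | direct effect | nominal for the direct effect |
| $17/81<a<55/183$ | direct effect | zero for both effects |
| $55/183<a<3/5$ | total effect | zero for both effects |
| $3/5<a<1$ | total effect | nominal for the total effect |

Since $1/5<17/81$, the radius used in ACR's inference theory falls in the first row. There the standard method is asymptotically valid with no model of the neighborhoods, although its rate is $n^{-8/25}$ rather than $n^{-2/5}$.

Our second contribution is a pair of lower bounds and rules that attain them. No plug-in rule with $k$ steps, of any polynomial orders, can move the switch beyond
$$a_k=\frac35-\frac{2/5}{2(6/5)^k-1}. \tag{1}$$
With Gaussian errors, the limit $3/5$ binds a much larger class of procedures. They may use any number of local polynomial fits and any updating rule, provided that without spillovers their bandwidths stay of order $n^{-1/5}$ or larger. Conversely, repeating the last step of CCT with a stopping rule removes the two middle rows of the table. Under one curvature condition, and apart from boundary values, the resulting interval is valid for the direct effect when $a<3/5$ and for the total effect when $a>3/5$. The rule also reports which case applies.

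These results assume a uniform running variable, smooth primitives and symmetric weights. The primitives are held fixed as $n$ grows, so coverage is not claimed to be uniform in the sense of Low (1997) or Armstrong and Kolesár (2018).

The closest work is ACR, from which we take the model and the Neumann-series description of outcomes near the cutoff. Aronow, Basta and Halloran (2017) and Dal Torrione, Arduini and Forastiere (2024) study RDD under interference in settings where the usual comparison recovers an average direct effect. The change of estimand that we study does not arise there.

The paper also relates to work on the failures of plug-in bandwidths. Loader (1999) shows that they can miss features which the pilot smooths over. Van Es and Hoogstrate (1997) study their response to non-smooth densities. Iterating a plug-in formula is an idea of Gasser, Kneip and Köhler (1991), and our stopping rule is in the spirit of Lepski (1990). In our setting the feature shrinks with $n$, and missing it changes the causal parameter being estimated. To our knowledge, the thresholds and lower bounds are new.

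Section 2 sets out the model and Section 3 analyzes existing rules. Section 4 gives the lower bounds, Section 5 gives the iterated rule, and Section 6 concludes. The appendices contain all proofs.

For positive sequences, $A_n\propto B_n$ means that $A_n/B_n$ has a finite positive limit, and $A_n\ll B_n$ means that the limit is zero. For random sequences these limits are in probability.

## 2 Econometric Framework

### 2.1 Potential Outcomes

Agents are indexed by $z\in\mathcal Z=[-1,1]$. Given a weight function $w$ and a radius $r=r_n\le 1$, the neighborhood mean of a function $y$ is
$$(Ay)(z)=\frac{\int_{\mathcal Z}w((x-z)/r)\,y(x)\,dx}{\int_{\mathcal Z}w((x-z)/r)\,dx}.$$
Under an assignment $d:\mathcal Z\to\{0,1\}$, the outcome function $Y_d$ solves
$$Y_d=d\,m^++(1-d)\,m^-+\delta\,AY_d+\gamma\,Ad. \tag{2}$$
The functions $\delta$ and $\gamma$ measure endogenous and exogenous spillovers.

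**Assumption 1.** The functions $m^+,m^-,\delta,\gamma$ are infinitely differentiable on $\mathcal Z$, and $\sup|\delta|<1$. The weight $w$ is an even probability density that vanishes outside $[-1,1]$ and is infinitely differentiable on $[0,1]$. None of these depends on $n$. The radius satisfies $r_n\propto n^{-a}$ with $0<a<1$.

By contraction, (2) has a unique bounded solution. ACR's model has $w=1/2$ on $[-1,1]$ and requires less smoothness. From now on $d(z)=\mathbf 1\{z\ge0\}$. We write $Y_{\mathbf 1}$ and $Y_{\mathbf 0}$ for the outcomes when everyone and when no one is treated.

### 2.2 Parameters of Interest

The direct and total effects at the cutoff are
$$\tau_{\rm DIR}=m^+(0)-m^-(0),\qquad \tau_{\rm TOT}=Y_{\mathbf 1}(0)-Y_{\mathbf 0}(0).$$
Three constants will appear in our conditions:
$$\theta=\gamma(0)+\delta(0)\tau_{\rm DIR},\qquad \kappa=\theta\,\{w'(0+)-\delta(0)w(1)^2\},\qquad s_2=\tfrac12S''(0),$$
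where
$$S(z)=\frac{m^+(z)+\gamma(z)}{1-\delta(z)}-\frac{m^-(-z)}{1-\delta(-z)}.$$

As $n\to\infty$, $\tau_{\rm TOT}-\tau_{\rm DIR}\to\theta/(1-\delta(0))$. Thus $\theta\ne0$ says that the two effects differ. The constant $\kappa$ is the curvature inside the layer. With ACR's weights $\kappa=-\theta\delta(0)/4$, so $\kappa\neq0$ adds only that endogenous spillovers are present. The constant $s_2$ is the curvature outside the layer, and $s_2\ne0$ is the usual condition for an MSE-optimal bandwidth.

We say that we are in the *monotone case* if $\kappa\ne0$, $\delta(0)\ge0$ and $w$ is nonincreasing on $[0,1]$. This includes ACR's weights with $\delta(0)>0$ and $\theta\ne0$.

### 2.3 Sampling

**Assumption 2.** We observe $Z_i$ and $Y_i=Y_d(Z_i)+\varepsilon_i$ for $i\le n$. The pairs $(Z_i,\varepsilon_i)$ are i.i.d. from a fixed law, with $Z_i$ uniform on $\mathcal Z$, $E[\varepsilon_i\mid Z_i]=0$ and $E[\varepsilon_i^4\mid Z_i]$ bounded. The function $\sigma^2(z)=E[\varepsilon_i^2\mid Z_i=z]$ is continuous and positive at $0$.

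## 3 Plug-In Bandwidths in the Presence of Spillovers

### 3.1 Estimators and Bandwidth Rules

Let $K$ be an even kernel that vanishes outside $[-1,1]$, is a polynomial on $[0,1]$ and is positive on $[0,1)$. The uniform, triangular and Epanechnikov kernels qualify.

On each side of the cutoff, regress $Y_i$ on $1,|Z_i|,\dots,|Z_i|^q$ with weights $K(Z_i/g)$. Let $\hat\beta^\pm_{j,q}(g)$ be the coefficient on $|Z_i|^j$, and put
$$\hat\Delta_{j,q}=\hat\beta^+_{j,q}-\hat\beta^-_{j,q},\qquad \hat\Delta_q=\hat\Delta_{q,q},\qquad \hat\tau=\hat\Delta_{0,1}.$$
Then $\hat\tau(h)$ is the local linear RDD estimator.

The standard error of an estimator $\sum_i\omega_iY_i$ is $(\sum_i\omega_i^2\hat\sigma_i^2)^{1/2}$. Here $\hat\sigma_i^2=\frac{L}{L+1}(Y_i-\bar Y_{(i)})^2$, where $\bar Y_{(i)}$ averages the $L$ nearest neighbors of $i$ on the same side and $L$ is fixed.

**Definition 1 (Plug-in rule).** A plug-in rule starts from a possibly random bandwidth $g_0\propto n^{-e_0}$, where $0<e_0\le1/5$. It takes $k$ steps of orders $q_1,\dots,q_k\ge2$ and returns $h=g_k$. A step of order $q$ maps $g$ to
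$$g'=\left(\frac{\hat C}{n\hat\Delta_q(g)^2+\hat\rho\,g^{-(2q+1)}}\right)^{1/(2q+1)}. \tag{3}$$
The statistics $\hat C$ and $\hat\rho$ may vary across steps, and each converges in probability to a positive constant.

Equation (3) is the estimated MSE-optimal bandwidth for a fit of degree $q-1$. The term in $\hat\rho$ is the usual regularization. We consider four rules.

| Rule | $e_0$ | Orders | Threshold $a^*$ |
|---|---|---|---|
| Rule of thumb | $1/5$ | none | $1/5$ |
| IK | $1/7$ | $2$ | $13/49\approx0.265$ |
| CCT | $1/9$ | $3,\,2$ | $55/183\approx0.301$ |
| $\mathrm R_k$ | $1/5$ | $2,\dots,2$ ($k$ times) | $a_k$ in (1) |

The first row includes the bandwidth of Armstrong and Kolesár (2020) when their rule-of-thumb curvature bound has a positive limit. The second is the IK selector with a common pilot on the two sides. The third is the selector in CCT's supplement for local linear regression.

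In these methods the constant in $g_0$ comes from a global polynomial fit. The relevant coefficient converges, because $Y_d$ converges boundedly almost everywhere. So $g_0$ has the stated order whenever that limit is nonzero, a condition that is needed without spillovers too. With nearest-neighbor variance estimates, $\hat C$ and $\hat\rho$ converge by Lemma 3(b). Our theorems concern the rules as defined here and do not model further safeguards that software may add.

### 3.2 Estimands of RDD

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\theta\ne0$. Let $h$ be chosen by one of the four rules, with threshold $a^*$.*

*(a) If $a>a^*$, then $\hat\tau(h)-\tau_{\rm TOT}\overset p\to0$.*

*(b) If $a<a^*$, then $\hat\tau(h)\overset p\to\tau_{\rm DIR}$, provided that $a\ne1/7$ for IK, $a\notin\{1/9,17/81\}$ for CCT, and $a\notin\{a_0,\dots,a_{k-1}\}$ for $\mathrm R_k$. In the monotone case the proviso is not needed.*

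The thresholds do not depend on the weights, the kernel or the size of the spillovers. To see where they come from, let $T=\sqrt{ng^{2q+1}}\,\hat\Delta_q(g)$, which is a $t$-statistic up to scale. When $|T|$ is large, a step multiplies $g$ by a constant times $|T|^{-2/(2q+1)}$. In a window $g\gg r$, the layer contributes a term of order $r/g$ to $g^q\hat\Delta_q(g)$, whose noise has order $(ng)^{-1/2}$. It therefore contributes $r\sqrt{n/g}$ to $T$. If $g\propto n^{-e}$ and this term dominates, the next exponent is
$$e'=e+\frac{1-2a+e}{2q+1}. \tag{4}$$
The threshold is the value of $a$ at which the last exponent equals $a$.

### 3.3 Robust Bias-Corrected Inference

Let $\hat B^\pm(h)$ be the intercept in the local linear regression of $Z_i^2$ on $|Z_i|$ on each side. CCT's bias-corrected estimator is
$$\hat\tau_{\rm BC}(h,b)=\hat\tau(h)-\hat B^+(h)\hat\beta^+_{2,2}(b)+\hat B^-(h)\hat\beta^-_{2,2}(b).$$
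Their interval $I$ is this estimate plus or minus $z_{1-\alpha/2}$ times its standard error. The bandwidths are $b=g_1$ and $h=g_2$ from the CCT rule.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $\kappa\ne0$, $s_2\ne0$ and $a\notin\{1/9,\,55/183,\,17/39\}$.*

*(a) If $a<17/81$, then $P(\tau_{\rm DIR}\in I)\to1-\alpha$, and the length of $I$ is $\propto(nr_n)^{-2/5}$.*

*(b) If $17/81<a<3/5$, then $P(\tau_{\rm DIR}\in I)\to0$ and $P(\tau_{\rm TOT}\in I)\to0$.*

*(c) If $a>3/5$, then $P(\tau_{\rm TOT}\in I)\to1-\alpha$, and the length of $I$ is $\propto n^{-2/5}$.*

Consistency for the direct effect needs only $h$ to enter the layer. Valid inference needs the pilot $b$ to enter it as well, since otherwise the correction is based on the wrong curvature. At $a=1/5$ the margin is thin: $b/r_n\propto n^{-4/315}$. Part (a) therefore does not promise good coverage in moderate samples.

#### Relation to Existing Work

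The proof also shows how stronger spillovers can help. Let $17/81<a<55/183$. Vary $\theta$ while holding fixed $\delta(0)$, $w$, $r_n$ and the limits of $n^{1/9}g_0$ and the $\hat C$'s. Then the leading term of $b$ scales as $|\theta|^{-2/7}$ and that of $h$ scales as $|\theta|^{-26/35}$. The leading error of $\hat\tau(h)$ is a constant times $\kappa(h/r)^2$, so its magnitude scales as $|\theta|^{-17/35}$. It *falls* as spillovers grow.

This agrees with the reversal in ACR's simulations, where CCT coverage at $n=500$ rises from 38% to 99% as spillovers go from weak to strong. The comparison is only qualitative, because their design has flat conditional means and is not covered by Theorem 2.

## 4 Lower Bounds

### 4.1 Plug-In Rules

One might hope to improve on CCT with more steps or other polynomial orders. The next result limits the gain.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Then $\hat\tau(h)-\tau_{\rm TOT}\overset p\to0$ in each of the following cases.*

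*(a) The bandwidth comes from any plug-in rule with $k$ steps, and $a>a_k$.*

*(b) The bandwidth comes from any plug-in rule with $q_1>\dots>q_k$ and $e_0\le1/(2q_1+3)$, and $a\ge1/2$.*

When $\theta\ne0$, these estimators are inconsistent for the direct effect. By Theorem 1, the rule $\mathrm R_k$ attains the bound in (a). Part (b) covers the classical way of adding stages, in which each pilot is chosen from a fit of higher degree. No number of such stages reaches $a=1/2$.

### 4.2 Procedures Based on Local Polynomial Fits

The limit $3/5$ does not depend on formula (3).

**Definition 2 (Window procedure).** A window procedure observes $Z_1,\dots,Z_n$. It learns about the outcomes only by requesting local polynomial coefficients $\hat\beta^\pm_{j,q}(g)$, with $q$ at most a fixed $Q$. Each request may be any measurable, possibly randomized, function of what has been observed. After finitely many requests, with no fixed limit on their number, it produces an output. Let $G$ be the smallest bandwidth requested.

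Let $P_n$ be the law of the data. Let $P_n^\circ$ be their law when $Y_d$ is replaced by $dY_{\mathbf 1}+(1-d)Y_{\mathbf 0}$. This is an RDD *without* spillovers whose effect at the cutoff is $\tau_{\rm TOT}$. If $m^\pm,\delta,\gamma$ are constant, its regression function is a fixed step function.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, with $\varepsilon_i\sim N(0,\sigma^2)$ independent of $Z_i$ and $\sigma$ known. Let a window procedure satisfy $P_n^\circ(G\ge n^{-e})\to1$ for some $e\in(0,1)$. If $a>(1+e)/2$, the total variation distance between the laws of its output under $P_n$ and $P_n^\circ$ tends to zero.*

*In particular, this holds if $a>3/5$ and $1/G=O_p(n^{1/5})$ under $P_n^\circ$. If the output is then an estimator that is consistent under $P_n^\circ$, it is consistent for $\tau_{\rm TOT}$ under $P_n$.*

Such a procedure cannot even detect the spillovers. The restriction on $G$ is essential. For example, a deterministic bandwidth $n^{-e}$ with $a<e<1$ is consistent for $\tau_{\rm DIR}$. Theorem 4 says that to pass $3/5$, a window procedure must look below the MSE-optimal scale even when there are no spillovers.

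## 5 Iterated Bandwidth Selection

We now show that the barrier can be reached, with valid inference on both sides of it.

**Definition 3 (Iterated rule).** Start from $g_0\propto n^{-1/5}$, and let $T(g)=\sqrt{ng^5}\,\hat\Delta_2(g)$. While $|T(g_j)|>\log n$, obtain $g_{j+1}$ from $g_j$ by a step of order 2. Stop at the first index $J$ at which the inequality fails or the fit is undefined. Let $I^*$ be $\hat\Delta_{0,2}(g_J)$ plus or minus $z_{1-\alpha/2}$ times its standard error.

This is the robust bias-corrected interval with $b=h=g_J$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold.*

*(a) Let $a<3/5$ and $\kappa\ne0$. Suppose either that we are in the monotone case or that $a\notin\{a_0,a_1,\dots\}$. Then $P(J\ge1)\to1$, $P(\tau_{\rm DIR}\in I^*)\to1-\alpha$, and the length of $I^*$ is $\propto(nr_n)^{-2/5}$.*

*(b) Let $a>3/5$, or let $\delta\equiv\gamma\equiv0$. Then $P(J=0)\to1$, $P(\tau_{\rm TOT}\in I^*)\to1-\alpha$, and the length of $I^*$ is $\propto n^{-2/5}$.*

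The rule uses neither $r_n$ nor $w$, and it labels its own output: the interval is for the total effect if $J=0$ and for the direct effect otherwise. With known $\sigma$ and deterministic tuning constants, it is a window procedure with $1/G=O_p(n^{1/5})$ under $P_n^\circ$. The exponent $3/5$ in Theorem 4 is therefore sharp.

The two parts meet at the same exponent for a simple reason. The quantity $r\sqrt{n/g}$ measures the visibility of the layer at bandwidth $g$. It also measures the bias that the layer causes for the total effect, in standard errors. A layer too thin to be seen is too thin to harm inference on the total effect.

## 6 Conclusion

Under spillovers, the bandwidth selector helps determine which causal parameter an RDD estimates. In the model studied here, IK and CCT recover the direct effect at radii of smaller order than their nominal bandwidth $n^{-1/5}$. There is nevertheless a wide range of radii on which the CCT interval covers neither effect. Iteration closes this range, apart from boundary values, and it reaches the limit $n^{-3/5}$ for procedures of its kind. Explicit modeling of neighborhoods remains useful, since ACR's regression has a faster rate at $r_n\propto n^{-1/5}$ and also estimates $\delta(0)$ and $\gamma(0)$.

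## Appendix A: Proofs of the Theorems

The proofs use the notation and lemmas of Appendix B. Call a random bandwidth $g$ *admissible* if $g\overset p\to0$ and $1/g=O_p(n^e)$ for some $e<1$. By Lemma 4(a), every bandwidth in a plug-in rule is admissible. For admissible $h$, Lemmas 2 and 3(a) give
$$h\gg r\ \Rightarrow\ \hat\tau(h)-\tau_{\rm TOT}\overset p\to0,\qquad h\ll r\ \Rightarrow\ \hat\tau(h)\overset p\to\tau_{\rm DIR}. \tag{5}$$

### A.1 Proof of Theorem 1

Define $e_1,\dots,e_k$ from $e_0$ by (4), using the orders $q_1,\dots,q_k$. Then
$$1-2a+e_j=\pi_j(1-2a+e_0),\qquad \pi_j=\prod_{i\le j}\frac{2q_i+2}{2q_i+1}.$$
Hence $e_k-a$ is strictly decreasing in $a$ and vanishes at
$$a^*=\frac{\pi_k(1+e_0)-1}{2\pi_k-1}.$$
Substituting $\pi_k=1,\ 6/5,\ 48/35$ and $(6/5)^k$ gives the four thresholds.

For $a\le a^*$ and $1\le j\le k$, we have
$$1-2a+e_{j-1}>0\quad\text{and}\quad(q_j+1)e_{j-1}>a. \tag{6}$$
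For IK this follows from $a^*<3/7$. For CCT, $e_1=(17-18a)/63$, and it follows from $a^*<17/39<4/9$. For $\mathrm R_k$ it follows from $a^*<3/5$ and $e_{j-1}\ge1/5$.

*Part (a).* Let $e_j^*$ be the exponents computed at $a^*$. By (6), $e_j^*$ exceeds both $e_{j-1}^*$ and $1/(2q_j+1)$. So for $a>a^*$ we have $\Psi_{q_j}(e^*_{j-1})\le e_j^*$. Induction with Lemma 4(a) gives $1/h=O_p(n^{a^*})$. Thus $h\gg r$, and (5) applies.

*Part (b).* Since $e_k>a$, there is a first index $l$ with $e_l\ge a$. By (6) and Lemma 4(b), $g_l\propto n^{-e_l}$. If $e_l>a$, then $h=O_p(g_l)\ll r$, and (5) applies.

The equality $e_l=a$ occurs only at the values in the proviso. In that event $l<k$, so $g_{k-1}=O_p(r)$. The last step has order 2, so in the monotone case Lemma 4(d) gives $h\ll r$. ∎

### A.2 Proof of Theorem 2

Note that $\kappa\ne0$ implies $\theta\ne0$. For $1/9<a<4/9$, Lemma 4(b) gives $b\propto n^{-e_1}$ with $e_1=(17-18a)/63$. We first determine $h$.

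*Case 1: $a<17/81$.* Here $b\ll r$. For $a<1/9$ this is because $b=O_p(g_0)$, and for $a>1/9$ it is because $e_1>a$. Lemma 4(a) gives $1/b=O_p(n^{(1+6a)/7})$, and $(1+6a)/7<(1+4a)/5$. By Lemma 4(c),
$$r^2\hat\Delta_2(b)\overset p\to\kappa,\qquad h\propto n^{-(1+4a)/5}.$$

*Case 2: $17/81<a<17/39$.* Here $e_1<a<3e_1$ and $a<1/2$. By Lemma 4(b), $h\propto n^{-e_2}$, where
$$e_2=\frac{1-2a+6e_1}{5}=\frac{55-78a}{105}>\max\{e_1,1/5\}.$$

*Case 3: $a>17/39$.* Lemma 4(a) gives $1/b=O_p(n^e)$ with $e=\max\{1/7,e_1\}$. This exponent satisfies $3e<a$ and $e<1/5$. Lemmas 2(a) and 3(a) give $\hat\Delta_2(b)\overset p\to s_2$. Since $b^{-5}\ll n$, it follows that $h\propto n^{-1/5}$.

In every case $h\ll b$, and the exponent of $h$ differs from $a$. Let $\mathrm{se}$ be the standard error of $\hat\tau_{\rm BC}$. By Lemma 3(c) and (d), $\mathrm{se}\propto(nh)^{-1/2}$, and for $\tau\in\{\tau_{\rm DIR},\tau_{\rm TOT}\}$,
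$$\frac{\hat\tau_{\rm BC}-\tau}{\mathrm{se}}=N_n+\frac{\Delta_{0,1}(h)-\tau}{\mathrm{se}}-\frac{Bh^2\hat\Delta_2(b)}{\mathrm{se}},\qquad N_n\overset d\to N(0,1). \tag{7}$$
By (3), $nh^5\hat\Delta_2(b)^2\le\hat C$. So the last term of (7) is always $O_p(1)$.

*Part (a).* In Case 1, $(h/r)^2\propto\mathrm{se}\propto(nr)^{-2/5}$. Both $\Delta_{0,1}(h)-\tau_{\rm DIR}$ and $Bh^2\hat\Delta_2(b)$ equal $(B\kappa+o_p(1))(h/r)^2$. They cancel in (7) up to $o_p(1)$.

*Part (c).* In Case 3 with $a>3/5$, we have $r/h\ll h^2\propto\mathrm{se}$. Both $\Delta_{0,1}(h)-\tau_{\rm TOT}$ and $Bh^2\hat\Delta_2(b)$ equal $(Bs_2+o_p(1))h^2$, so they cancel in the same way.

*Part (b).* Suppose first that $17/81<a<55/183$, so that $h\ll r$. By Lemma 2(b),
$$|\Delta_{0,1}(h)-\tau_{\rm DIR}|/\mathrm{se}\propto n^{(1+4a-5e_2)/2}=n^{3(a-e_1)}\to\infty.$$
So $I$ misses $\tau_{\rm DIR}$ with probability tending to one. It also misses $\tau_{\rm TOT}$, because it shrinks to $\tau_{\rm DIR}$.

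Suppose next that $55/183<a<3/5$. Then $h\gg r$ and $h^2=O_p(\mathrm{se})$. The ratio $(r/h)/\mathrm{se}\propto r\sqrt{n/h}$ diverges, since $a<1/2$ in Case 2 and $a<3/5$ in Case 3. As $\Lambda W_{0,1}(0)\ne0$, Lemma 2(a) and (7) show that $I$ misses $\tau_{\rm TOT}$. It also misses $\tau_{\rm DIR}$, because it shrinks to the limit of $\tau_{\rm TOT}$. ∎

### A.3 Proof of Theorem 3

*Part (a).* Let $e_j^*$ be the exponents of $\mathrm R_k$ computed at $a_k$. They are increasing, start at $1/5$ and end at $a_k$. For $a>a_k$ and every $q\ge2$,
$$\Psi_q(e^*_{j-1})\le e^*_{j-1}+\frac{1-2a_k+e^*_{j-1}}5=e_j^*.$$
Since $1/g_0=O_p(n^{1/5})$, Lemma 4(a) gives $1/h=O_p(n^{a_k})$. Apply (5).

*Part (b).* If $a\ge1/2$ and $e\le1/(2q+3)$, then
$$e+\frac{1-2a+e}{2q+1}\le\frac{2q+2}{2q+1}\,e<\frac1{2q+1}.$$
So $\Psi_q(e)=1/(2q+1)$, which is at most $1/(2q'+3)$ for every $q'<q$. By induction, $1/h=O_p(n^{1/5})$. Apply (5). ∎

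### A.4 Proof of Theorem 4

Put $t=n^{-e}$ and $M=Q+\deg K$, and condition on the $Z_i$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of the following vectors:

- the coordinate vectors for which $|Z_i|>t$;
- the vectors $\big((|Z_i|/t)^j\,\mathbf 1\{0\le\pm Z_i\le t\}\big)_{i\le n}$ for $0\le j\le M$.

For $g\ge t$, the function $K(z/g)z^j$ with $j\le Q$ is a polynomial of degree at most $M$ on $[0,t]$. Every fit with $g\ge t$ is therefore a function of the $Z_i$ and $\Pi\mathbf Y$, where $\mathbf Y=(Y_i)_{i\le n}$.

The mean of $\mathbf Y$ differs between $P_n$ and $P_n^\circ$ by $\mathbf D=(D_n(Z_i))_{i\le n}$. By Pinsker's inequality, the two conditional laws of $\Pi\mathbf Y$ are within $\|\Pi\mathbf D\|/(2\sigma)$ in total variation. We have
$$\|\Pi\mathbf D\|^2=\sum_{|Z_i|>t}D_n(Z_i)^2+\sum_\pm v_\pm'H_\pm^{-1}v_\pm,$$
where $H_\pm$ is the Gram matrix of the polynomial vectors on one side and $v_\pm$ collects their inner products with $\mathbf D$.

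Since $a>e$, Lemma 1(a) shows that the first sum tends to zero. The matrix $H_\pm/(nt)$ converges in probability to a positive definite limit. Lemma 1(a) also gives $\|v_\pm\|\le C\sum_i|D_n(Z_i)|=O_p(nr)$. The second sum is thus $O_p(nr^2/t)=O_p(n^{1-2a+e})=o_p(1)$. By bounded convergence, the joint laws of the $Z_i$ and $\Pi\mathbf Y$ merge in total variation.

Now halt the procedure just before its first request below $t$, and let it output "fail" in that event. The halted output depends only on the $Z_i$, $\Pi\mathbf Y$ and independent randomization, so its two laws merge. Failure has vanishing probability under $P_n^\circ$, and hence also under $P_n$. This proves the first claim. For the second, choose $e\in(1/5,\,2a-1)$. ∎

### A.5 Proof of Theorem 5

*Part (a).* Define $e_j$ by $1-2a+e_j=(6/5)^j(6/5-2a)$. These exponents increase without bound, so there is a first index $l$ with $e_l\ge a$.

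For $j<l$, condition (6) holds at step $j+1$. By induction with Lemma 4(b), $g_j\propto n^{-e_j}$ and $|T(g_j)|\propto n^{(1-2a+e_j)/2}$. This exceeds $\log n$, so the rule continues, and it reaches $g_l\propto n^{-e_l}$.

We have $e_l<(1+4a)/5$. This is clear for $l=0$, and otherwise $5e_l=1-2a+6e_{l-1}<1+4a$. Moreover, $e_l=a$ only if $a=a_l$, and then we are in the monotone case. Lemma 4(c) therefore applies. It gives
$$|T(g_l)|\propto n^{(1+4a-5e_l)/2}\gg\log n,\qquad g_{l+1}\propto n^{-(1+4a)/5}.$$

Write $h=g_{l+1}$. Then $(h/r)^2\propto(nh)^{-1/2}$, so Lemmas 2(b) and 3(a) give $T(h)=O_p(1)$. Hence $P(J=l+1)\to1$. By Lemma 2(b),
$$\Delta_{0,2}(h)-\tau_{\rm DIR}=O_p((h/r)^3)=o_p((nh)^{-1/2}).$$
Lemma 3(c) now gives the coverage and the length.

*Part (b).* If $\delta\equiv\gamma\equiv0$, the law of the data does not depend on $r$, so we may take $a>3/5$. Then $r/g_0^3\overset p\to0$. Lemmas 2(a) and 3(a) give $T(g_0)=O_p(1)$, so $P(J=0)\to1$. Also
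$$\Delta_{0,2}(g_0)-\tau_{\rm TOT}=O_p(n^{-3/5}+n^{1/5-a})=o_p(n^{-2/5}),$$
and Lemma 3(c) applies. The same argument with $D_n$ deleted shows that $P_n^\circ(J=0)\to1$ for every $a$. ∎

## Appendix B: Auxiliary Lemmas

Assumptions 1 and 2 are maintained throughout. Constants $C$ do not depend on $n$.

**Equivalent kernels.** Let $p_q(t)=(1,t,\dots,t^q)'$ and $\Gamma_q=\int_0^1p_qp_q'K$. Let $W_{j,q}$ be the entry of $\Gamma_q^{-1}p_qK$ that corresponds to $t^j$. Then $\int_0^1W_{j,q}(t)t^i\,dt=\mathbf 1\{i=j\}$ for $i\le q$. The population version of $\hat\Delta_{j,q}$ is
$$\Delta_{j,q}(g)=g^{-j}\int_0^1W_{j,q}(t)F_n(gt)\,dt,\qquad F_n(z)=Y_d(z)-Y_d(-z).$$
Put $\Delta_q=\Delta_{q,q}$ and $B=\int_0^1W_{0,1}(t)t^2\,dt$.

Let $\mathsf P_q$ be the monic orthogonal polynomial of degree $q$ for the weight $K$ on $[0,1]$. Its zeros are simple and lie in $(0,1)$. Since $W_{q,q}$ is a positive multiple of $\mathsf P_qK$, we have $W_{q,q}(0)\ne0$. Also $B=-\mathsf P_2(0)\ne0$, and $W_{0,1}(0)>0$ because $\Gamma_1^{-1}$ is positive definite.

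**The layer.** Write $\delta_0=\delta(0)$ and $s_q=S^{(q)}(0)/q!$. Let $w^{*j}$ be the $j$-fold convolution of $w$, and define
$$u=\sum_{j\ge1}\delta_0^{j-1}w^{*j},\qquad F(x)=\tau_{\rm DIR}+2\theta\int_0^xu,\qquad \Lambda=\int_0^\infty\{F(\infty)-F(x)\}\,dx.$$
Let $D_n=Y_d-dY_{\mathbf 1}-(1-d)Y_{\mathbf 0}$ and $S_n(z)=Y_{\mathbf 1}(z)-Y_{\mathbf 0}(-z)$. For $z>0$,
$$F_n(z)=S_n(z)+D_n(z)-D_n(-z). \tag{8}$$

Extend $m^\pm,\delta,\gamma$ to $\mathbb R$, with bounded derivatives of all orders and with $\sup|\delta|\le\bar\delta$ for some $\bar\delta\in(0,1)$. The *whole-line model* is (2) on $\mathbb R$, with $A$ given by convolution with $r^{-1}w(\cdot/r)$.

**Lemma 1.**

*(a) In both models, $|D_n(z)|\le C\bar\delta^{|z|/r}$. On $[-1/2,1/2]$, the two models' versions of $Y_d$, $Y_{\mathbf 1}$ and $Y_{\mathbf 0}$ differ by at most $C\bar\delta^{1/(2r)}$.*

*(b) In the whole-line model, $S_n$ and all its derivatives converge uniformly to those of $S$. On each side of $0$, $Y_d$ is Lipschitz with constant $C/r$.*

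*(c) In the whole-line model, $F_n(0+)=\tau_{\rm DIR}$, and $F_n(rx)\to F(x)$ uniformly on bounded subsets of $(0,\infty)$. All derivatives in $x$ converge uniformly on $(0,1)$.*

*(d) We have $F(\infty)=S(0)$ and $F''(0+)=2\kappa$. The constant $\Lambda$ is a positive multiple of $\theta$.*

The discrepancy in (a) vanishes faster than any power of $n$. It is absorbed by every remainder below, so we use (b) and (c) for the original model without further comment.

**Lemma 2.** *Let $g\to0$ with $g\ge1/n$.*

*(a) If $g\gg r$, then*
$$\Delta_q(g)=s_q+o(1)-(\Lambda W_{q,q}(0)+o(1))\,r/g^{q+1},$$
$$\Delta_{0,1}(g)=\tau_{\rm TOT}+(Bs_2+o(1))g^2-(\Lambda W_{0,1}(0)+o(1))\,r/g,$$
*and $\Delta_{0,2}(g)=\tau_{\rm TOT}+O(g^3+r/g)$.*

*(b) If $g\ll r$, then $r^2\Delta_2(g)\to\kappa$,*
$$\Delta_{0,1}(g)=\tau_{\rm DIR}+(B\kappa+o(1))(g/r)^2,$$
*and $\Delta_{0,2}(g)=\tau_{\rm DIR}+O((g/r)^3)$.*

*(c) In the monotone case, if $g\propto r$, then $r^2\Delta_2(g)$ has a nonzero limit.*

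*(d) In all cases, $|\Delta_q(g)|\le C(1+\min\{r^{-q},\,r/g^{q+1}\})$.*

These statements hold along every deterministic sequence and subsequence. They therefore hold in probability for random bandwidths that satisfy the conditions in probability.

**Lemma 3.** *Let $g$ be admissible.*

*(a) If $1/g=O_p(n^e)$ with $e<1$, then $g^j\{\hat\Delta_{j,q}(g)-\Delta_{j,q}(g)\}=O_p(n^{(e-1)/2})$.*

*(b) For every polynomial $\phi$,*
$$\frac2{ng}\sum_{0\le\pm Z_i\le g}\phi(|Z_i|/g)\,\hat\sigma_i^2\overset p\to\sigma^2(0)\int_0^1\phi.$$

*(c) If $g\propto n^{-e}$ with $e\ne a$, the standard error of $\hat\Delta_{0,q}(g)$ is $\propto(ng)^{-1/2}$. The difference $\hat\Delta_{0,q}(g)-\Delta_{0,q}(g)$, divided by this standard error, converges in law to $N(0,1)$.*

*(d) Let $h$ satisfy the conditions of (c), let $b$ be admissible, and let $h\ll b$. Then*
$$\hat\tau_{\rm BC}(h,b)=\hat\tau(h)-Bh^2\hat\Delta_2(b)+o_p((nh)^{-1/2}).$$
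*The ratio of the standard errors of $\hat\tau_{\rm BC}(h,b)$ and $\hat\tau(h)$ tends to one in probability.*

**Lemma 4.** *Let $g$ be admissible, with $1/g=O_p(n^e)$ and $e<1$. Let $g'$ be obtained from $g$ by a step of order $q$.*

*(a) We have $g'=O_p(g)$. Also $1/g'=O_p(n^{e'})$ both for $e'=\max\{e,\frac{1+2qa}{2q+1}\}$ and for*
$$e'=\Psi_q(e):=\max\Big\{e,\ \frac1{2q+1},\ e+\frac{1-2a+e}{2q+1}\Big\}.$$
*In particular, $g'$ is admissible.*

*(b) Suppose $\theta\ne0$, $g\propto n^{-e}$, $e<a<(q+1)e$ and $1-2a+e>0$. Then*
$$\hat\Delta_q(g)=-(\Lambda W_{q,q}(0)+o_p(1))\,r/g^{q+1},$$
*and $g'\propto n^{-e'}$ with $e'$ given by (4).*

*(c) Suppose $q=2$, $\kappa\ne0$ and $e<(1+4a)/5$. Suppose either that $g\ll r$, or that $g\propto r$ in the monotone case. Then $r^2\hat\Delta_2(g)$ converges in probability to a nonzero constant, which is $\kappa$ if $g\ll r$. Moreover, $g'\propto n^{-(1+4a)/5}$.*

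*(d) In the monotone case, if $q=2$ and $g=O_p(r)$, then $g'\ll r$.*

## Appendix C: Proofs of Auxiliary Lemmas

### C.1 Proof of Lemma 1

*Part (a).* All outcome functions are bounded uniformly in $n$. The difference $v=Y_d-Y_{\mathbf 1}$ satisfies $v=\delta Av$ for $z\ge r$. So for integers $l\ge1$,
$$\sup_{z\ge lr}|v|\le\bar\delta\sup_{z\ge(l-1)r}|v|.$$
Iterating gives the bound on $D_n$ for $z\ge0$. The same argument applies to $Y_d-Y_{\mathbf 0}$ for $z<0$. It also applies to the difference between the two models, which satisfies $v=\delta Av$ on $[-1+r,1-r]$.

*Part (b).* We have $Y_{\mathbf 1}=\sum_{j\ge0}(\delta A)^j(m^++\gamma)$, and $A$ commutes with differentiation. By the product rule, the $k$th derivative of the $j$th term is bounded by $C_k(j+1)^k\bar\delta^{j-k}$. Since $\|Av-v\|_\infty\le r\|v'\|_\infty$, this derivative converges uniformly to that of $\delta^j(m^++\gamma)$. Sum over $j$ by dominated convergence, and treat $Y_{\mathbf 0}$ in the same way. The Lipschitz bound follows from (2), because $w$ has bounded variation.

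*Part (c).* The functions $AY_d$ and $Ad$ are continuous, so $F_n(0+)=\tau_{\rm DIR}$. The rescaled outcome $y_n(x)=Y_d(rx)$ solves
$$y_n(x)=d(x)m^+(rx)+(1-d(x))m^-(rx)+\gamma(rx)(w*d)(x)+\delta(rx)(w*y_n)(x). \tag{9}$$
Its Neumann series is geometrically dominated, and each term converges locally uniformly. So $y_n$ converges locally uniformly to the solution with coefficients frozen at $0$. That solution is
$$y=\frac{m^-(0)}{1-\delta_0}+\tau_{\rm DIR}\,d+\theta\,u*d,$$
and $y(x)-y(-x)=F(x)$ for $x>0$.

For the derivatives, let $v$ be supported on $[-1,1]$ and smooth on each of $[-1,0]$ and $[0,1]$. Let $v'$ be its pointwise derivative and $[v]_l$ its jump at $l$. If $f$ is bounded and continuous off the integers, then off the integers
$$(v*f)'=v'*f+\sum_{l=-1}^1[v]_l\,f(\cdot-l). \tag{10}$$
Say that a sequence converges to order $k$ if its derivatives up to order $k$ converge uniformly on each interval $(l,l+1)$, $l\in\mathbb Z$. The function $v'$ is of the same kind as $v$. By (10) and induction on $k$, convolution with any such $v$ turns convergence to order $k$ into convergence to order $k+1$. Applying this repeatedly in (9) gives convergence of $y_n$ to every order.

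*Part (d).* Since $\int u=1/(1-\delta_0)$, we have $F(\infty)=\tau_{\rm DIR}+\theta/(1-\delta_0)=S(0)$.

The function $u$ is even and satisfies $u=w+\delta_0\,w*u$, where $w*u$ is continuous. Hence $u(1+)-u(1-)=-w(1)$. Also $(w'*u)(0)=0$, because $w'$ is odd. By (10),
$$(w*u)'(0+)=w(1)\{u(1+)-u(1-)\}=-w(1)^2.$$
Therefore $F''(0+)=2\theta u'(0+)=2\kappa$.

Finally, $\Lambda=\theta\int|x|u(x)\,dx$. Let $\hat w$ be the Fourier transform of $w$. It is real, and $|\hat w(\xi)|<1$ for $\xi\ne0$. The transform of $u$ is $\hat w/(1-\delta_0\hat w)$. Using $|x|=\frac2\pi\int_0^\infty(1-\cos\xi x)\,\xi^{-2}\,d\xi$, we get
$$\int|x|u(x)\,dx=\frac2\pi\int_0^\infty\frac{1-\hat w(\xi)}{(1-\delta_0)(1-\delta_0\hat w(\xi))}\,\frac{d\xi}{\xi^2}>0.\qquad∎$$

### C.2 Proof of Lemma 2

*Part (a).* Insert (8) into the definition of $\Delta_{j,q}$. The part due to $S_n$ is given by Taylor's theorem, Lemma 1(b) and $S_n(0)=\tau_{\rm TOT}$. For $W=W_{j,q}$, the remaining part of $g^j\Delta_{j,q}(g)$ is
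$$\frac rg\int_0^{g/r}W(rx/g)\{D_n(rx)-D_n(-rx)\}\,dx.$$
By Lemma 1, the term in braces is bounded by $C\bar\delta^x$ and converges to $F(x)-F(\infty)$. So the integral converges to $-\Lambda W(0)$.

*Part (b).* Apply Taylor's theorem to $x\mapsto F_n(rx)$ at $0+$, using Lemma 1(c) and (d).

*Part (c).* If $g/r\to c$, then $g^2\Delta_2(g)\to\int_0^1W_{2,2}(t)F(ct)\,dt$. The convolution of two even densities that are nonincreasing on $[0,\infty)$ has the same properties (Wintner 1938). In the monotone case $u$ is therefore nonincreasing on $[0,\infty)$. So $f(t)=F(ct)/\theta$ is concave, and it is not affine because $\kappa\ne0$.

Let $\ell$ be the affine function that agrees with $f$ at the two zeros of $\mathsf P_2$. Then $(f-\ell)W_{2,2}$ is nonpositive on $[0,1]$ and is negative on a set of positive measure. Since $\int_0^1\ell\,W_{2,2}=0$, the limit is nonzero.

*Part (d).* For $g\ge r$, use (8) with Lemma 1(a) and (b). For $g<r$, use Taylor's theorem and $|F_n^{(q)}|\le Cr^{-q}$ on $(0,r)$. ∎

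### C.3 Proof of Lemma 3

For i.i.d. pairs $(Z_i,V_i)$,
$$E\sup_t\Big(\sum_i\big\{V_i\mathbf 1(Z_i\le t)-E[V_i\mathbf 1(Z_i\le t)]\big\}\Big)^2\le16\,n\,EV_1^2. \tag{11}$$
To see this, symmetrize with random signs, condition on the data, order the terms by $Z_i$ and apply Doob's inequality. We treat the right side of the cutoff. The left side is the same.

*Part (a).* The vector $(g^j\hat\beta^+_{j,q}(g))_{j\le q}$ equals $\hat\Gamma(g)^{-1}\hat v(g)$, where
$$\hat\Gamma(g)=\frac2{ng}\sum_{0\le Z_i\le g}(Kp_qp_q')(Z_i/g),\qquad \hat v(g)=\frac2{ng}\sum_{0\le Z_i\le g}(Kp_q)(Z_i/g)\,Y_i.$$
For fixed $g\le1$, their means are $\Gamma_q$ and the bounded vector $v(g)=\int_0^1(Kp_q)(t)\,Y_d(gt)\,dt$.

Every entry is a fixed linear combination of terms
$$n^{-1}g^{-l-1}\sum_iZ_i^lV_i\,\mathbf 1(0\le Z_i\le g),$$
with $V_i=1$ or $V_i=Y_i$. By (11), the supremum over $g\in[t,2t]$ of such a term, after centering, has $L^2$ norm at most $C(nt)^{-1/2}$. Sum this over $t=2^it_n$, $i\ge0$. It follows that $\hat\Gamma-\Gamma_q$ and $\hat v-v$ are $O_p((nt_n)^{-1/2})$, uniformly over $g\in[t_n,1]$. Taking $t_n=\eta n^{-e}$ with $\eta$ arbitrarily small proves (a).

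*Part (b).* The largest distance from an observation to one of its $L$ neighbors is $O_p(\log n/n)$. By Lemma 1(b), the regression function contributes $O_p(\log n/(nr))=o_p(1)$ to $Y_i-\bar Y_{(i)}$, uniformly over $|Z_i|\le1/4$. By the triangle inequality in $\ell^2$, we may therefore replace $Y$ by $\varepsilon$ in $\hat\sigma_i^2$.

Let $N(t)=\sum_{0\le Z_i\le t}\hat\sigma_i^2$, and take $t_n\le\eta_n\to0$ with $nt_n\to\infty$. Given the $Z_i$, the terms of $N(\eta_n)$ have means $\sigma^2(0)+o_p(1)$ uniformly and have bounded variances. Each term is independent of all but a bounded number of the others.

Fix $\epsilon>0$, and apply Chebyshev's inequality to $N(t)$ and to the number of its terms at the points $t=(1+\epsilon)^it_n$. The error probabilities sum to $O(1/(nt_n))$. Since $N$ is monotone and $\epsilon$ is arbitrary,
$$\sup_{t_n\le t\le\eta_n}\big|2N(t)/(nt)-\sigma^2(0)\big|\overset p\to0.$$
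Hence $2N(gt)/(ng)\overset p\to t\sigma^2(0)$ uniformly in $t\in[0,1]$. The claim follows from
$$\sum_{0\le Z_i\le g}\phi(Z_i/g)\hat\sigma_i^2=\phi(1)N(g)-\int_0^1\phi'(t)N(gt)\,dt.$$

*Part (c).* Let $t_n$ be deterministic with $g/t_n\overset p\to1$. Put $c_n=Y_d(0)$ if $e>a$, and $c_n=Y_{\mathbf 1}(0)$ if $e<a$. By Lemma 1,
$$t_n^{-1}\int_0^{2t_n}(Y_d-c_n)^2\to0.$$
Subtracting $c_n$ from the outcomes on the right side does not change the estimation error. After this subtraction, $v(g)=o_p(1)$. By (11), the part of $\hat v(g)-v(g)$ due to $Y_d-c_n$ is $o_p((nt_n)^{-1/2})$.

In the part due to $\varepsilon$, we may replace $g$ by $t_n$ at a cost of $o_p((nt_n)^{-1/2})$. This follows from (11), applied to the observations with $|Z_i/t_n-1|\le\eta$, on letting $\eta\to0$. Combining the two sides,
$$\sqrt{nt_n}\,\{\hat\Delta_{0,q}(g)-\Delta_{0,q}(g)\}=\frac2{\sqrt{nt_n}}\sum_i\operatorname{sgn}(Z_i)\,W_{0,q}(|Z_i|/t_n)\,\varepsilon_i+o_p(1).$$
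By Lyapunov's theorem, the limit is normal with mean zero and variance $4\sigma^2(0)\int_0^1W_{0,q}^2$. By (b) and $\hat\Gamma(g)\overset p\to\Gamma_q$, the squared standard error times $nt_n$ converges to the same constant.

*Part (d).* The bounds in the proof of (a) give $\hat B^\pm(h)=h^2\{B+O_p((nh)^{-1/2})\}$ and $b^2\hat\beta^\pm_{2,2}(b)=O_p(1)$. Since $h\ll b$, the expansion follows.

The weights of the correction term are uniformly $O_p(h^2/(nb^3))$ and vanish for $|Z_i|>b$. By (b), the squared standard error of that term is $O_p(h^4/(nb^5))=o_p(1/(nh))$. The triangle inequality gives the last claim. ∎

### C.4 Proof of Lemma 4

By (3),
$$\hat C\,(g')^{-(2q+1)}=n\hat\Delta_q(g)^2+\hat\rho\,g^{-(2q+1)}. \tag{12}$$
By Lemma 3(a), $n\{\hat\Delta_q(g)-\Delta_q(g)\}^2=O_p(n^{(2q+1)e})$. The last term of (12) satisfies the same bound.

*Part (a).* Dropping the first term on the right of (12) gives $g'=O_p(g)$. By Lemma 2(d), the right side of (12) is
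$$O_p\big(n^{(2q+1)e}+n+\min\{n^{1+2qa},\,n^{1-2a+(2q+2)e}\}\big).$$
The two entries of the minimum give the two values of $e'$.

*Part (b).* Since $e<a$, Lemma 2(a) applies. Since $a<(q+1)e$, the term $r/g^{q+1}$ diverges and dominates $s_q$. Its coefficient is nonzero by Lemma 1(d). Since $1-2a+e>0$, we have $nr^2/g^{2q+2}\gg n^{(2q+1)e}$. So sampling error and regularization are negligible in (12).

*Part (c).* By Lemma 2(b) or (c), $r^2\Delta_2(g)$ has the stated limit. Since $nr^{-4}\propto n^{1+4a}\gg n^{5e}$, sampling error and regularization are again negligible.

*Part (d).* Fix $\eta\in(0,1)$. On the event $\eta r\le g\le r/\eta$, Lemma 2(c), applied along subsequences, gives $|\Delta_2(g)|\ge c_\eta r^{-2}$ for large $n$ and some $c_\eta>0$. The sampling error on this event is $O_p((nr^5)^{-1/2})=o_p(r^{-2})$. So there $g'=O_p((r^4/n)^{1/5})=o_p(r)$.

On the event $g<\eta r$, we have $g'\le(\hat C/\hat\rho)^{1/5}\eta r$. The remaining event, $g>r/\eta$, has arbitrarily small limiting probability as $\eta\to0$. Hence $g'\ll r$. ∎
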